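# Finiteness of Inverse Moments for All Rational Functions of Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wishart matrix with parameters $(m,n,\beta)$ has a finite $c$-th inverse moment exactly when $c<(m-n+1)\beta/2$. We prove a law of the same shape for every matrix $R$ built from independent real, complex or quaternion Gaussian matrices, square or rectangular, by sums, products, adjoints and inverses. Beyond a base size, $\mathbb E\operatorname{Tr}(R^*R)^c$ is finite if and only if $c<g$, where $g$ is a minimum of finitely many affine functions of the dimensions with rational coefficients.

We also prove a comparison theorem. For a uniformly random unit vector $x$, the law of $|Rx|$ in dimension $N$ is at most $N^C$ times its law at the base size, on every Borel set. This leads to tail bounds with the exact exponent. For square matrices it leads to a dichotomy: either some moment is infinite for all large $N$, or every moment of $\|R\|$ stays bounded as $N\to\infty$.

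As an application, the smallest singular value of any polynomial of degree $\ell$ in independent GUE matrices is below $\varepsilon$ with probability at most $N^C\varepsilon^{1/\ell}$, for large $N$. The exponent $1/\ell$ is optimal.

## List of Notations

| Symbol | Meaning |
|---|---|
| $\mathbb F$ | $\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean (Hilbert–Schmidt) norm, operator norm |
| $s_{\min}$ | smallest singular value |
| $\operatorname{Det}$ | determinant of the underlying real linear map |
| $C$ | a constant, changing from line to line, that depends on the model and the base size but not on the current size |

## An Overview

Formulas for inverse moments of Wishart and compound Wishart matrices were found by Graczyk, Letac and Massam [15], Matsumoto [23], and Collins, Matsumoto and Saad [9]. They assume $c<(m-n+1)\beta/2$. Kumari [22] proved that this assumption is necessary, using the joint eigenvalue density, and proposed extending the result to more general models involving Wishart matrices. Such models usually have no known eigenvalue density.

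The natural general class is that of noncommutative rational functions. Collins, Mai, Miyagawa, Parraud and Yin [8] proved that their spectral distributions converge. Yin [28] proved convergence of norms when the inverses involved have bounded limits. Neither result controls expectations. For a GUE matrix $X$, the limit of $(X-3)^{-1}$ is bounded, yet $\mathbb E\|(X-3)^{-1}\|=\infty$ in every dimension.

The closest quantitative results come from the study of Brown measures. Polynomial lower bounds on the smallest singular value were proved by Cook, Guionnet and Husson [10] for quadratic polynomials in Ginibre matrices. Han [17, 18] treated arbitrary degree, and then adjoints and non-Gaussian entries. For GUE polynomials, see also Collins, Kitagawa, Miyagawa, Yuan and Zhong [7]. Any positive tail exponent suffices in that subject. Finiteness of moments asks for the exact exponent and for its dependence on the dimensions. As far as we know, this has not been described for general models.

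Our results are the following.

1. The finiteness threshold of every rational model is eventually a minimum of finitely many rational affine functions of the dimensions (Theorem 3.1).
2. One fixed size dominates all larger ones up to a polynomial factor (Theorem 3.3).
3. The finite moments obey a bound uniform in the dimensions (Theorem 3.4). Along a progression of sizes, if every inverse moment is eventually finite, then all of them converge to their free limits (Corollary 3.5).
4. For inverses of polynomials, this happens exactly when the codimension of the singular set tends to infinity (Proposition 3.6).
5. Polynomials in GUE matrices satisfy a small ball estimate with the exponent $1/\deg$ of the Carbery–Wright inequality [5] (Theorem 4.3). For the related question about the limiting distribution, Banna and Mai [3] obtained the exponent $1/(2^{\deg}-1)$.

The proof writes $Rx$ through a linear system and brings the solution to a triangular form, in the manner of Dumitriu and Edelman [12]. Only a bounded number of coordinates remain. The Jacobian is a determinant of growing size, but it has bounded degree in these coordinates. Its linear span therefore stabilizes, and this gives an exact formula relating different sizes.

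Reductions to the Gram matrix of boundedly many vectors appear in Fyodorov [14] and, on the large deviation scale, in Austin [2]. The use of resolution of singularities to decide integrability is classical [1].

Section 1 defines the models, and Section 2 proves the formula relating sizes. Section 3 treats moments, and Section 4 computes explicit exponents. Auxiliary results are collected in the Appendix.

## 1. Rational Matrix Models

In this section, we fix the setting and state the problem.

### 1.1 Definitions

Fix $\beta\in\{1,2,4\}$. Coefficients are complex if $\beta=2$ and real otherwise.

A *size* is a vector $\mathbf n=(n_1,\dots,n_s)$ of nonnegative integers. Put $N=\sum_j n_j$, and let $\Pi_j$ be the projection of $\mathbb F^N=\bigoplus_j\mathbb F^{n_j}$ onto the $j$-th summand. Let $G=(G_1,\dots,G_d)$ be a tuple of $N\times N$ matrices over $\mathbb F$ with density proportional to $e^{-\beta N|G|^2/2}$. Its entries are independent and have variance $1/N$.

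**Definition 1.1 (Rational model).** A *rational model* is a matrix
$$R=(\mathsf u\otimes I)\,L(G)^{-1}(\mathsf v\otimes I),\qquad 
L(G)=\sum_{j=1}^sE_j\otimes\Pi_j+\sum_{a=1}^d\big(A_a\otimes G_a+A'_a\otimes G_a^*\big).$$
Here $E_j,A_a,A_a'$ are fixed $k\times k$ matrices, $\mathsf u$ is a fixed matrix with $k$ columns, and $\mathsf v$ is a fixed $k\times l$ matrix. From now on we omit "$\otimes I$".

Every matrix of expressions formed from $G_a,G_a^*,\Pi_j$ by linear combinations, products and inverses can be put in this form, with $L(G)$ invertible wherever the expressions are defined [20].

The blocks $\Pi_iG_a\Pi_j$ are independent rectangular Gaussian matrices, and $(G_a+G_a^*)/\sqrt2$ is a GOE, GUE or GSE matrix. A block $S=\Pi_jS\Pi_j$ is inverted on its own space by $\Pi_j(S+I-\Pi_j)^{-1}$.

**Example 1.2.** Let $P$ be a block matrix whose entries are polynomials in the Gaussian blocks and their adjoints, and let $S=P^*P$. The model $R=PS^{-1}$ satisfies $R^*R=S^{-1}$. Thus $\mathbb E\operatorname{Tr}(R^*R)^c$ is the $c$-th inverse moment of $S$. When $P$ is a single block, $S$ is a Wishart matrix. △

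Call a size *admissible* if $\operatorname{Det}L(G)$ is not identically zero at that size. Then $R$ is defined almost surely. The zero size counts as admissible. Taking direct sums shows that a sum of admissible sizes is admissible. Put
$$r=k+l,\qquad K=(2ds+1)r .$$

**Definition 1.3 (Family of sizes).** A *family* is a set $\mathbf q+\Lambda$. Here $\Lambda$ is a set of admissible sizes that contains $0$ and is closed under addition, and $\mathbf q$ is admissible with all $q_j\ge K$.

One may take for $\Lambda$ all admissible sizes. One may also take the multiples of one vector, which covers fixed aspect ratios and fixed differences $m-n$. If $s=1$ and $\Lambda$ consists of all admissible sizes, then every family contains all large admissible $N$.

### 1.2 Statement of the problem

Given a rational model, we want to describe the function $g$ for which
$$\mathbb E\operatorname{Tr}(R^*R)^c<\infty\iff c<g(\mathbf n),$$
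and to bound the moments that are finite.

The trace lies between $\|R\|^{2c}$ and $lN\|R\|^{2c}$. It is enough to follow one vector. Let $x\in\mathbb F^{lN}$ be an isotropic Gaussian vector independent of $G$, and put
$$\xi_{\mathbf n}=|Rx|^2/|x|^2\le\|R\|^2 .$$

**Lemma 1.4.** *For all $c,T>0$,*
$$\mathbb E\|R\|^{2c}\le C(2+N/c)^{Cc}\,\mathbb E\,\xi_{\mathbf n}^c,\qquad 
\mathbb P(\|R\|^2\ge T)\le 12\,\mathbb P\Big(\xi_{\mathbf n}\ge\frac T{2\beta lN}\Big).$$

*Proof.* Let $h=\beta lN$. Given $G$, we have $\xi_{\mathbf n}\ge\zeta\|R\|^2$, where $\zeta$ is distributed as the squared first coordinate of a uniform unit vector in $\mathbb R^h$. By Stirling's formula and the bound $\Gamma'/\Gamma\le\log$,
$$\mathbb E\zeta^c=\frac{\Gamma(c+1/2)\Gamma(h/2)}{\Gamma(1/2)\Gamma(c+h/2)}\ge \frac{(c/e)^c}{C\,(c+h/2)^{c}}.$$
This gives the first inequality. Also $\mathbb E\zeta=1/h$ and $\mathbb E\zeta^2\le3/h^2$. The Paley–Zygmund inequality gives $\mathbb P(\zeta\ge1/(2h))\ge1/12$, which proves the second. ∎

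## 2. Reduction to a Fixed Size

In this section, we express the law of $\xi_{\mathbf n}$ as a reweighting of its law at one fixed size.

### 2.1 A triangular form

Let $\mathbf n$ belong to a family $\mathbf q+\Lambda$, and let $\sigma,\delta>0$. Let $\omega=(G,x,x')$, with $x'\in\mathbb F^{kN}$, have density proportional to $e^{-\sigma|\omega|^2}$. The normalization of Section 1 is $\sigma=\beta N/2$. Put
$$y=L(G)^{-1}(\mathsf vx+\delta x'),\qquad \xi^\delta=|\mathsf uy|^2/|x|^2 .$$
Then $\xi^\delta\to\xi_{\mathbf n}$ almost surely as $\delta\to0$.

Regard $w=(x,y)$ as an $N\times r$ matrix. Changing variables from $x'$ to $y$ shows that $(G,w)$ has density
$$c(\mathbf n,\sigma)\,\delta^{-\beta kN}\,|\operatorname{Det}L(G)|\,e^{-\sigma(|G|^2+H_\delta(G,w))},\tag{2.1}$$
where
$$H_\delta(G,w)=|x|^2+\delta^{-2}|L(G)y-\mathsf vx|^2 .$$
Here and below, $c(\mathbf n,\sigma)$ denotes a positive constant that **does not depend on $\delta$**.

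The density (2.1) and $\xi^\delta$ are invariant under $(G,w)\mapsto(UGU^*,Uw)$, where $U$ is unitary over $\mathbb F$ and commutes with every $\Pi_j$. Call the first $r$ coordinates of each summand *inner* and the others *outer*. For almost every $(G,w)$, we make two rotations.

1. Bring each $n_j\times r$ matrix $\Pi_jw$ to upper triangular form $t_j$ with positive diagonal. The resulting matrix $t$ is supported on the inner coordinates.
2. The matrices $G_a,G_a^*$ have $2dsr=K-r$ inner columns in total. Their outer entries in the $j$-th summand form an $(n_j-r)\times(K-r)$ matrix $B_j$. Keeping the inner coordinates fixed, bring each $B_j$ to upper triangular form with positive diagonal.

Write the rotated tuple as $Z+D$, where $D$ consists of the entries whose row and column are both outer. The pair $(t,Z)$ is an invariant semialgebraic function of $(G,w)$. It is supported on the first $K$ coordinates of each summand, so its range does not depend on $\mathbf n$.

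We have $D_at=D_a^*t=0$. Hence $H_\delta$ and $\xi^\delta$ are functions of $(t,Z)$, and these functions do not depend on $\mathbf n$ either.

Let $\chi_{j,1},\dots,\chi_{j,K}$ be the diagonal entries of $t_j$, followed by those of the triangular $B_j$. Put $\Delta_j=\prod_i\chi_{j,i}$.

**Lemma 2.1.** *The pair $(t,Z)$ has density*
$$c(\mathbf n,\sigma)\,\delta^{-\beta kN}\,q_{\mathbf n,\sigma}(Z)\,e^{-\sigma(|Z|^2+H_\delta(Z,t))}\prod_{j=1}^s\prod_{i=1}^K\chi_{j,i}^{\beta(n_j-i+1)-1},$$
*where $q_{\mathbf n,\sigma}(Z)=\int|\operatorname{Det}L(Z+D)|\,e^{-\sigma|D|^2}dD$.*

*Proof.* By the Bartlett decomposition [13, Chapter 3], passing to the triangular factor $T$ sends Lebesgue measure on $\mathbb F^{n\times p}$, $n\ge p$, to a multiple of $\prod_iT_{ii}^{\beta(n-i+1)-1}dT$.

Multiply (2.1) by a test function of $(t,Z)$. After integration in $G$, the result is an invariant function of the matrices $\Pi_jw$, so the decomposition applies to them.

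Now fix $w=t$. The entries of $G$ consist of the inner block, the matrices $B_j$, and $D$. Rotations of the outer coordinates fix $t$ and the inner block, multiply each $B_j$ on the left, and preserve $dD$. So after integration in $D$, the decomposition applies to the $B_j$. ∎

### 2.2 The determinant

Let $J_{\mathbf n}$ be the real linear span of the polynomials $Z\mapsto\operatorname{Det}L(Z+D)$, as $D$ varies at size $\mathbf n$. It is nonzero because $\mathbf n$ is admissible.

**Lemma 2.2.** *The dimensions of the spaces $J_{\mathbf n}$ are bounded, and $J_{\mathbf n}\subseteq J_{\mathbf n+\mathbf m}$ for every $\mathbf m\in\Lambda$.*

*Proof.* The real matrix $L(Z+D)$ is affine in $Z$, and at most $\beta ksK$ of its rows depend on $Z$. So the polynomials have degree at most $\beta ksK$, in a fixed number of variables.

Choose $G'$ of size $\mathbf m$ with $\operatorname{Det}L(G')\neq0$. Then
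$$\operatorname{Det}L\big(Z+(D\oplus G')\big)=\operatorname{Det}L(Z+D)\operatorname{Det}L(G'),$$
which gives the inclusion. ∎

**Definition 2.3 (Base size).** A *base size* is any $\mathbf n_0\in\mathbf q+\Lambda$ at which $\dim J_{\mathbf n}$ is largest.

Fix a base size, and let $N_0$ be the sum of its coordinates. Until the end of Section 3 we write
$$\mathbf n=\mathbf n_0+\mathbf m,\qquad \mathbf m\in\Lambda,\qquad M=\sum_j m_j,\qquad N=N_0+M .$$

By Lemma 2.2, $J_{\mathbf n}=J_{\mathbf n_0}$. Let $\mathbf f=(f_1,\dots,f_h)$ be a basis of this space. At size $\mathbf n$,
$$\operatorname{Det}L(Z+D)=\sum_i a_{\mathbf n,i}(D)f_i(Z).$$
The polynomials $a_{\mathbf n,i}$ are linearly independent, since otherwise $J_{\mathbf n}$ would have dimension less than $h$. Therefore
$$\|\lambda\|_{\mathbf n,\sigma}=\int\Big|\sum_i\lambda_ia_{\mathbf n,i}(D)\Big|e^{-\sigma|D|^2}dD$$
is a norm on $\mathbb R^h$, and $q_{\mathbf n,\sigma}(Z)=\|\mathbf f(Z)\|_{\mathbf n,\sigma}$.

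At the base size, the polynomials $a_{\mathbf n_0,i}$ are fixed. Rescaling $D$ by $\sqrt\sigma$ and using the equivalence of norms on polynomials of bounded degree gives
$$N^{-C}|\lambda|\le\|\lambda\|_{\mathbf n_0,\sigma}\le C|\lambda|\qquad\text{for }\sigma=\beta N/2.\tag{2.2}$$
We will need no estimate for the norms at larger sizes.

### 2.3 Changing the size

Let $\mathbb P_0$ be the law of $\omega=(G,x,x')\in\mathbb R^\nu$ at size $\mathbf n_0$, with $\sigma=\beta N_0/2$. Write $\xi=\xi_{\mathbf n_0}$. It is a rational function of $\omega$.

**Proposition 2.4.** *There are rational functions $\varrho_1,\dots,\varrho_s$ on $\mathbb R^\nu$, positive almost everywhere, and a semialgebraic map $\theta$ into the unit sphere of $\mathbb R^h$, defined almost everywhere, with the following property. For every $\mathbf m\in\Lambda$ and every Borel function $\varphi\ge0$,*
$$\mathbb E\,\varphi(\xi_{\mathbf n})=\mathbb E_0\{\varphi(\xi)\,W_{\mathbf m}\}.\tag{2.3}$$
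*Here, with $\sigma=\beta N/2$ and a constant $c_{\mathbf m}>0$,*
$$W_{\mathbf m}=c_{\mathbf m}\frac{\|\theta\|_{\mathbf n,\sigma}}{\|\theta\|_{\mathbf n_0,\sigma}}\,\rho_{\mathbf m},\qquad 
\rho_{\mathbf m}=e^{-\beta M|\omega|^2/2}\prod_j\varrho_j^{m_j/2}.$$

*Proof.* **Step 1: the formula for $\delta>0$.** At the base size, regard $t$, $Z$ and $\Delta_j$ as functions of $(\omega,\delta)$. We have $\mathbf f(Z)\ne0$ whenever $L(G)$ is invertible. Put $\theta_\delta=\mathbf f(Z)/|\mathbf f(Z)|$.

Divide the density of Lemma 2.1 at size $\mathbf n$ by the density at size $\mathbf n_0$, both taken with $\sigma=\beta N/2$. Then, at the base size, replace this $\sigma$ by $\beta N_0/2$. The replacement contributes a multiple of $e^{-\beta M|\omega|^2/2}$. We obtain
$$\mathbb E\,\varphi(\xi^\delta)=\mathbb E_0\{\varphi(\xi^\delta)\,W_{\mathbf m,\delta}\},\tag{2.4}$$
where the left side is taken at size $\mathbf n$, and
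$$W_{\mathbf m,\delta}=c_{\mathbf m}\frac{\|\theta_\delta\|_{\mathbf n,\sigma}}{\|\theta_\delta\|_{\mathbf n_0,\sigma}}\rho_{\mathbf m,\delta},\qquad
\rho_{\mathbf m,\delta}=\delta^{-\beta kM}e^{-\beta M|\omega|^2/2}\prod_j\Delta_j^{\beta m_j}.$$
The constant $c_{\mathbf m}$ does not depend on $\delta$.

**Step 2: uniform integrability.** Taking $\varphi=1$ gives $\mathbb E_0W_{\mathbf m,\delta}=1$. The ratio $W_{\mathbf m,\delta}/\rho_{\mathbf m,\delta}$ lies between two positive constants that depend only on $\mathbf m$. Moreover, $\rho_{\mathbf m,\delta}^2=\rho_{2\mathbf m,\delta}$ and $2\mathbf m\in\Lambda$. Hence
$$\mathbb E_0W_{\mathbf m,\delta}^2\le C_{\mathbf m}\,\mathbb E_0W_{2\mathbf m,\delta}=C_{\mathbf m}\qquad\text{for all }\delta>0.\tag{2.5}$$

**Step 3: pointwise limits.** Let $w_i=\Pi_iw$. Let $Y_j$ be the matrix formed by the $K$ columns of $w_j$ and of all the matrices $\Pi_jG_aw_i$ and $\Pi_jG_a^*w_i$. In the rotated coordinates $Y_j$ is triangular, and
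$$\operatorname{Det}(Y_j^*Y_j)=\Delta_j^{2\beta}\prod_{i=1}^s\operatorname{Det}(w_i^*w_i)^{2d}.$$
Thus $\Delta_j^{2\beta}$ is a nonzero rational function of $(\omega,\delta)$. Off a proper algebraic set of $\omega$, its Laurent expansion in $\delta$ gives
$$\Delta_j^{2\beta}=\delta^{e_j}(\varrho_j(\omega)+o(1)),$$
with a fixed integer $e_j$ and a rational function $\varrho_j>0$.

For generic $\omega$, the map $\delta\mapsto\theta_\delta(\omega)$ is defined for small $\delta>0$, bounded and semialgebraic. By Theorem A.2(i), it has a limit $\theta(\omega)$, which is semialgebraic in $\omega$. It follows that
$$W_{\mathbf m,\delta}=\delta^{e(\mathbf m)}(W_{\mathbf m}+o(1))\quad\text{almost everywhere},$$
where $e(\mathbf m)$ is a constant and $W_{\mathbf m}>0$.

**Step 4: conclusion.** If $e(\mathbf m)<0$, Fatou's lemma contradicts $\mathbb E_0W_{\mathbf m,\delta}=1$. If $e(\mathbf m)>0$, then (2.5) forces $\mathbb E_0W_{\mathbf m,\delta}\to0$, which is again a contradiction. So $e(\mathbf m)=0$, and by (2.5) the convergence holds in $L^1(\mathbb P_0)$.

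Letting $\delta\to0$ in (2.4) proves (2.3) for bounded continuous $\varphi$. The two sides therefore define the same measure. ∎

## 3. Finiteness of Inverse Moments

In this section, we read the threshold and the uniform bounds off formula (2.3).

### 3.1 Preliminaries

By Theorem A.2(i), there is a nonzero polynomial off whose zero set $\theta$ is defined and analytic. Apply Theorem A.1 to this polynomial and to the functions $1+|\omega|^2$, $1+\xi$, $\varrho_1,\dots,\varrho_s$.

We obtain finitely many charts $\omega=\pi(u)$, $u\in(0,1)^\nu$, which do not depend on $\mathbf m$. In each chart, up to multiplication by positive units,
$$1+|\omega|^2=u^{-\gamma},\qquad 1+\xi=u^{-\tau},\qquad|\det d\pi|=\prod_iu_i^{b_i-1}.$$
The exponents are integers, and $\gamma_i,\tau_i\ge0$. Also,
$$\prod_j\varrho_j^{m_j/2}=u^{\alpha(\mathbf m)}e^{\psi_{\mathbf m}(u)},$$
where $\alpha$ is linear with rational coefficients and $|\psi_{\mathbf m}|+|\nabla\psi_{\mathbf m}|\le CM$.

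Let $F=\{i:\gamma_i=0\}$. The coordinates in $F$ can tend to zero while $\omega$ stays bounded. For the other coordinates,
$$u_i^{-1}\le C(1+|\omega|^2)\qquad(i\notin F).\tag{3.1}$$

### 3.2 A finiteness condition

**Theorem 3.1.** *Let $R$ be a rational model and $\mathbf n_0$ a base size of a family $\mathbf q+\Lambda$. There are finitely many affine functions $g_1,g_2,\dots$ on $\mathbb R^s$ with rational coefficients, positive at $\mathbf n_0$ and nondecreasing along $\Lambda$, such that for all $\mathbf n\in\mathbf n_0+\Lambda$ and $c>0$,*
$$\mathbb E\operatorname{Tr}(R^*R)^c<\infty\quad\text{if and only if}\quad c<g(\mathbf n):=\min_i g_i(\mathbf n).$$
*The list may be empty, in which case $g=\infty$.*

*Proof.* By Lemma 1.4 and (2.3), the moment is finite if and only if $\mathbb E_0\{(1+\xi)^c\rho_{\mathbf m}\}<\infty$. For fixed $\mathbf m$ and $c\ge0$, the contribution of one chart is comparable to
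$$\int_{(0,1)^\nu}\prod_iu_i^{\alpha_i(\mathbf m)+b_i-c\tau_i-1}\;e^{-\beta N|\omega|^2/2}\,du .$$
This integral is finite if and only if
$$\alpha_i(\mathbf m)+b_i-c\tau_i>0\qquad\text{for all }i\in F.\tag{3.2}$$
For sufficiency, the Gaussian factor absorbs any power of the other coordinates, by (3.1). For necessity, restrict the other coordinates to $[1/2,1)$, where $\omega$ is bounded.

At $c=0$ the integral is finite, because $\mathbb E_0W_{\mathbf m}=1$. Apply this to all nonnegative integer multiples of $\mathbf m$ to get
$$b_i>0,\qquad\alpha_i(\mathbf m)\ge0\qquad(i\in F,\ \mathbf m\in\Lambda).\tag{3.3}$$
So (3.2) holds automatically when $\tau_i=0$. The required functions are $(\alpha_i(\mathbf n-\mathbf n_0)+b_i)/\tau_i$, taken over all charts and all $i\in F$ with $\tau_i>0$. ∎

### 3.3 Comparison with the base size

We have no direct estimate of $c_{\mathbf m}\|\cdot\|_{\mathbf n,\sigma}$. The next lemma controls it using only the identity $\mathbb E_0W_{\mathbf m}=1$.

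**Lemma 3.2.** *There are $\eta_0,T_0>0$ such that in every chart, for all $\mathbf m\in\Lambda$ and $0<\eta\le\eta_0$,*
$$W_{\mathbf m}\le N^C\,e^{CN\eta}\,e^{-M(|\omega|^2-T_0^2)_+/4}\prod_{i\in F}\min(1,u_i/\eta)^{\alpha_i(\mathbf m)} .$$

*Proof.* Since $W_0=1$, assume $M\ge1$. Fix a chart and write
$$\rho=\rho_{\mathbf m}=e^{\Psi}\prod_{i\in F}u_i^{\alpha_i},\qquad 
\Psi=\sum_{i\notin F}\alpha_i\log u_i+\psi_{\mathbf m}-\tfrac\beta2M|\omega|^2 .$$
By (3.1), $\Psi\le CM\log(2+|\omega|^2)-M|\omega|^2/2$. Together with (3.3), this shows that the supremum $\rho^*$ of $\rho$ on the chart is finite. Evaluating at the center of the cube gives $\rho^*\ge e^{-CM}$. So there is $T_0\ge2$, independent of $\mathbf m$, such that
$$e^{\Psi}\le\rho^*e^{-M|\omega|^2/4}\qquad\text{when }|\omega|\ge T_0.\tag{3.4}$$

Choose $\eta_0\le1/8$ small enough for Lemma A.3, applied to $\theta\circ\pi$. By (3.1), we may also arrange that $|\omega|\le T_0$ implies $u_i\ge4\eta_0$ for all $i\notin F$. On the convex set where $u_i\ge2\eta_0$ for all $i\notin F$, we have
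$$|\omega|\le C,\qquad|\nabla\Psi|\le CM.\tag{3.5}$$

**Step 1: $W_{\mathbf m}\le N^C\rho/\rho^*$.** Pick $u$ with $\rho(u)\ge\rho^*/2$. By (3.4), $|\omega|<T_0$ at this point. Let $\eta_1=\eta_0/N$ and $Q=\prod_i Q_i$, where
$$Q_i=\begin{cases}[u_i+\eta_1,\ u_i+2\eta_1]&\text{if }u_i\le1/2,\\ [u_i-2\eta_1,\ u_i-\eta_1]&\text{otherwise.}\end{cases}$$
Then $Q\subseteq[\eta_1,1-\eta_1]^\nu$.

Move from $u$ to a point of $Q$. By (3.5), $\Psi$ changes by at most $C$. By (3.3), each factor $u_i^{\alpha_i}$ with $i\in F$ is multiplied by at least $(1-4\eta_1)^{CM}$. Hence $\rho\ge\rho^*/C$ on $Q$. The density of $\mathbb P_0$ in the coordinates $u$ is at least $N^{-C}$ on $Q$.

By (2.2) and Lemma A.3,
$$1\ge\int_{\pi(Q)}W_{\mathbf m}\,d\mathbb P_0\ge N^{-C}c_{\mathbf m}\rho^*\int_Q\|\theta\|_{\mathbf n,\sigma}\,du\ge N^{-C}c_{\mathbf m}\rho^*\sup_{(0,1)^\nu}\|\theta\|_{\mathbf n,\sigma}.$$
The lower bound in (2.2) now gives $W_{\mathbf m}\le N^C\rho/\rho^*$ on the whole chart.

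**Step 2: a bound for $\rho/\rho^*$.** If $|\omega|\ge T_0$, use (3.4) and the inequality $u_i\le\min(1,u_i/\eta)$.

Otherwise, let $u'$ be obtained from $u$ by replacing $u_i$ with $\max(u_i,\eta)$ for each $i\in F$. By (3.5),
$$\rho(u)\le e^{CM\eta}\rho(u')\prod_{i\in F}\min(1,u_i/\eta)^{\alpha_i}.$$
Since $\rho(u')\le\rho^*$, the lemma follows. ∎

**Theorem 3.3 (Comparison theorem).** *Let $R$ be a rational model and $\mathbf n_0$ a base size. There is $C$ such that for every $\mathbf n\in\mathbf n_0+\Lambda$ and every Borel set $B\subseteq\mathbb R$,*
$$\mathbb P(\xi_{\mathbf n}\in B)\le N^C\,\mathbb P(\xi_{\mathbf n_0}\in B).$$
*In particular, writing $R_{\mathbf n}$ for the model at size $\mathbf n$, for all $T>0$,*
$$\mathbb P(\|R_{\mathbf n}\|^2\ge T)\le N^C\,\mathbb P\Big(\|R_{\mathbf n_0}\|^2\ge \frac T{2\beta lN}\Big).$$

*Proof.* Lemma 3.2 with $\eta=\eta_0/N$ gives $W_{\mathbf m}\le N^C$ almost everywhere. Apply (2.3), and then Lemma 1.4. ∎

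### 3.4 The size of the finite moments

**Theorem 3.4.** *Let $\mathbf n\in\mathbf n_0+\Lambda$ and $0<c<g=g(\mathbf n)$. If $g=\infty$, assume also $c\le N$. Then*
$$\mathbb E\|R\|^{2c}\le N^C\Big(2+\frac Nc\Big)^{Cc}\Big(1+\frac1{g-c}\Big)^C.$$
*If $g<\infty$, then for all $T\ge e$,*
$$\mathbb P(\|R\|^2\ge T)\le(N\log T)^C\left(\frac{(2+N/g)^C}{T}\right)^{g}.$$

By Theorem 3.1, the power of $T$ cannot be improved at any of these sizes. The tail bound has the shape of the Rudelson–Vershynin estimate for a single rectangular matrix [24].

*Proof.* In both cases $c+1\le CN$. Insert Lemma 3.2, with $\eta=\min(\eta_0,c/N)$, into $\mathbb E_0\{(1+\xi)^cW_{\mathbf m}\}$, and work in one chart.

By (3.1), the powers of the coordinates outside $F$ and the Gaussian factors have product at most
$$\big(C(1+|\omega|^2)\big)^{C(c+1)}e^{-N(|\omega|^2-T_0^2)_+/4}\le C^{c+1}.$$
Each $i\in F$ contributes the integral
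$$\int_0^1u^{b_i-c\tau_i-1}\min(1,u/\eta)^{\alpha_i}\,du\le\eta^{-c\tau_i}\Big(\frac1{b_i}+\frac1{\alpha_i+b_i-c\tau_i}\Big).$$
The last denominator is at least $b_i$ if $\tau_i=0$, and at least $\tau_i(g-c)$ otherwise. Finally, $e^{CN\eta}\le e^{Cc}$. Multiplying these bounds and using Lemma 1.4 proves the first assertion.

For the second, recall that $g\ge g(\mathbf n_0)>0$. Apply Markov's inequality with $c=g-g(\mathbf n_0)/(2\log T)$, which is at least $g/2$. ∎

**Corollary 3.5 (Dichotomy).** *Suppose $\Lambda\neq\{0\}$ is contained in a ray, as happens for square matrices. Then either $g=\infty$, or $g=aN+b$ for all large $N$, with $a\ge0$ and $b$ rational. As $N\to\infty$ in $\mathbf n_0+\Lambda$, exactly one of the following holds.*

1. *The slope $a$ is zero. For all large $N$, the moments of order $c\ge b$ are infinite. Each moment of order $c<b$ grows at most polynomially in $N$.*
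2. *There are $\varepsilon,C_1>0$ such that $\mathbb E\|R\|^{2c}\le C_1^c$ for all $c\le\varepsilon N$ and all large $N$.*

*In the second case, suppose the expected spectral distribution of $R^*R$ converges weakly on $[0,\infty]$ to $\mu$. Then $\mu$ is supported on $[0,C_1]$, and for every $c>0$,*
$$\frac1{lN}\,\mathbb E\operatorname{Tr}(R^*R)^c\longrightarrow\int x^c\,d\mu(x).$$

*Proof.* On a ray, a minimum of finitely many affine functions is eventually affine. If $a=0$, apply Theorems 3.1 and 3.4.

Otherwise $g\ge2\varepsilon N$ for some $\varepsilon\in(0,1]$ and all large $N$. Theorem 3.4 gives $\mathbb E\|R\|^{2\varepsilon N}\le C_1^{\varepsilon N}$, and Jensen's inequality gives the bound for smaller $c$.

For each $c$, the $c$-th moment of the expected spectral distribution is therefore eventually at most $C_1^c$. This locates the support of $\mu$ and gives uniform integrability. ∎

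For $\beta=2$, the weak convergence assumed here holds in Example 1.2 by Voiculescu's theorem [26]. It holds for rational expressions in square matrices by [8]. In these cases $\mu$ is the distribution of the free limit.

The two alternatives can be told apart geometrically.

**Proposition 3.6.** *In Example 1.2, let $\Sigma$ be the set of $G$ for which $P(G)$ is not injective, with $\operatorname{codim}\Sigma=\infty$ if it is empty. There is $\kappa>0$ such that, when all $n_j$ are large,*
$$\kappa\operatorname{codim}_{\mathbb R}\Sigma\le g(\mathbf n)\le\tfrac12\operatorname{codim}_{\mathbb R}\Sigma .$$

*Proof.* Here $\|R\|=1/s_{\min}(P)$. The function $s_{\min}(P)$ is locally Lipschitz and vanishes on $\Sigma$. Integrating near a smooth point of $\Sigma$ of maximal dimension gives the upper bound.

For the lower bound, let $P$ have degree $\ell$ and $k'$ block columns. Let $V_i$ be the span of the first $k'(2ds+1)^i$ coordinates of every summand. Given $G$ and a unit vector $v$, rotate successively as in Section 2.1. We can arrange that the components of $v$ lie in $V_0$, and that $G_a,G_a^*$ map $V_i$ into $V_{i+1}$ for $i<\ell$. Then $P(G)v=P(Z)v$, where $Z$ now denotes the compression of $G$ to $V_\ell$.

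The pairs $(Z,v)$ satisfying these conditions form a closed semialgebraic set that does not depend on $\mathbf n$. If $(Z',v')$ is such a pair and $P(Z')v'=0$, then $G+Z'-Z\in\Sigma$. So Theorem A.2(iii), applied to the function $|P(Z)v|$, gives
$$\min\big(1,\operatorname{dist}(G,\Sigma)\big)\le C(1+|G|)^C\,s_{\min}(P(G))^{2\kappa},$$
with $\kappa>0$ independent of $\mathbf n$. By Theorem A.2(iv), $\mathbb E\,s_{\min}(P)^{-2c}<\infty$ whenever $c/\kappa<\operatorname{codim}\Sigma$. ∎

## 4. Gap Probability Near Zero

By the comparison theorem, a tail exponent only has to be computed at one size. In this section, we do so for all polynomials in GUE and complex Ginibre matrices. Until Step 3 of the proof of Theorem 4.3, $N$ is fixed and constants may depend on it.

Call a nonzero tuple $A_0,\dots,A_d\in M_k(\mathbb C)$ *expanding* if $\dim\sum_aA_aU>\dim U$ for every subspace $U$ other than $0$ and $\mathbb C^k$. This is the indecomposability condition of operator scaling [16].

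**Lemma 4.1.** *Let $(A_a)$ be expanding, let $N\ge k^2$, and put $f(G_0,\dots,G_d)=\det\sum_aA_a\otimes G_a$. On every bounded subset of $M_N(\mathbb C)^{d+1}$,*
$$\int\frac{dG}{|f|^2+\varepsilon^2}\le C\log\frac1\varepsilon\qquad(0<\varepsilon<1/2).\tag{4.1}$$

*Proof.* Let $Y=\sum_aA_a\otimes G_a$. On bounded sets, $\det(\varepsilon^2+Y^*Y)\le|f|^2+C\varepsilon^2$. So it suffices to bound $\mathbb E\det(\varepsilon^2+Y^*Y)^{-1}$ when the $G_a$ have independent standard complex Gaussian entries.

Write vectors as $k\times N$ matrices $V$, and put $Q=VV^*$. The columns of $YV=\sum_aA_aVG_a^{\mathsf T}$ are independent Gaussian vectors with covariance $\Phi(Q)=\sum_aA_aQA_a^*$. Representing the inverse determinant as a Gaussian integral gives
$$\mathbb E\det(\varepsilon^2+Y^*Y)^{-1}=\pi^{-kN}\int e^{-\varepsilon^2\operatorname{Tr}Q}\det(1+\Phi(Q))^{-N}\,dV.\tag{4.2}$$

Order eigenvalues decreasingly, and let $\lambda_1\ge\dots\ge\lambda_k$ be those of $Q$. If $E$ is an orthogonal projection of rank $i$, with $0<i<k$, then $\Phi(E)$ has rank at least $i+1$. By compactness, its $(i+1)$-th eigenvalue is at least $1/C$.

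We have $Q\ge\lambda_iE$ for some such $E$, so the $(i+1)$-th eigenvalue of $\Phi(Q)$ is at least $\lambda_i/C$. Likewise, its largest eigenvalue is at least $\lambda_1/C$. Hence
$$\det(1+\Phi(Q))\ge C^{-1}(1+\lambda_1)\,\lambda_1\cdots\lambda_{k-1}.$$

The image of $dV$ is a multiple of the Laguerre weight
$$\prod_i\lambda_i^{N-k}\prod_{i<j}(\lambda_i-\lambda_j)^2\,d\lambda\ \le\ \prod_i\lambda_i^{N+k+1-2i}\,\frac{d\lambda_i}{\lambda_i}.$$
In the variables $\lambda_1$ and $r_i=\lambda_{i+1}/\lambda_i$, the integral (4.2) is therefore at most
$$C\int_0^\infty e^{-\varepsilon^2\lambda_1}\Big(\frac{\lambda_1}{1+\lambda_1}\Big)^N\frac{d\lambda_1}{\lambda_1}\ \prod_{i=1}^{k-1}\int_0^1r_i^{N-i(k-i)}\frac{dr_i}{r_i}\le C\log\frac1\varepsilon .\qquad∎$$

The next lemma is a form of the known comparison between real and complex log canonical thresholds [25].

**Lemma 4.2.** *Let a polynomial $f$ on $\mathbb C^n$ satisfy (4.1) on bounded sets. Then the volume of $\{|f|\le\varepsilon\}$ is $O(\varepsilon^2)$ in bounded subsets of $\mathbb C^n$, and $O(\varepsilon)$ in bounded subsets of $\mathbb R^n$.*

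*Proof.* Write $f=f_1+if_2$, where $f_1,f_2$ have real coefficients. Principalize the ideal $(f_1,f_2)$ over $\mathbb R$ (Theorem A.1).

Up to a null set, a bounded real set is covered by finitely many charts $(-1,1)^n$. In each chart, $f_j=u^\kappa h_j$, where $h_1,h_2$ have no common zero, and the Jacobian is a unit times $\prod_iu_i^{b_i-1}$. Taking the charts small, we may assume that they extend holomorphically beyond the unit polydisc. The extensions are injective off a null set, because the resolution is birational.

On the polydisc, $|f|\le C|u^\kappa|$. Substituting $|u_i|^2=e^{-s_i}$ in (4.1) gives
$$\int_{s\in\mathbb R_+^n,\ \kappa\cdot s\le T}e^{(\kappa-b)\cdot s}\,ds\le CT\qquad\text{for large }T .$$
The left side grows exponentially if some $\kappa_i>b_i$. It grows at least quadratically if $\kappa_i=b_i$ for two indices. So $\kappa_i\le b_i$ for all $i$, with at most one equality. Consequently,
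$$\int_{s\in\mathbb R_+^n,\ \kappa\cdot s\ge T}e^{-b\cdot s}\,ds\le Ce^{-T}.\tag{4.3}$$
Indeed, if there is an index with equality, integrate in that variable first. If there is none, bound the indicator of the region by $e^{\kappa\cdot s-T}$.

At real points, $|f|\ge|u^\kappa|/C$. So (4.3), with $|u_i|=e^{-s_i}$ and $e^{-T}=C\varepsilon$, gives the real estimate. For the complex estimate, repeat the argument with a resolution of $f$ over $\mathbb C$, taking $|u_i|^2=e^{-s_i}$ and $e^{-T}=C\varepsilon^2$. ∎

**Theorem 4.3.** *Let $p\in\mathbb C\langle z_1,\dots,z_d\rangle$ be a product of $\ell\ge1$ irreducible polynomials, so that $\ell\le\deg p$. Let $X$ be a tuple of independent $N\times N$ GUE matrices and $G$ a tuple of independent complex Ginibre matrices. There is $C$ such that for all large $N$ and all $\varepsilon>0$,*
$$\mathbb P\big(s_{\min}(p(X))\le\varepsilon\big)\le N^C\varepsilon^{1/\ell},\qquad
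\mathbb P\big(s_{\min}(p(G))\le\varepsilon\big)\le N^C\varepsilon^{2/\ell}.$$

*Proof.* The smallest singular value of a product is at least the product of the smallest singular values. By a union bound, we may assume that $p$ is irreducible.

**Step 1: linearization.** This step is standard; see [19]. By Theorem A.4, $p$ is stably associated to a pencil $\mathcal L=A_0+\sum_aA_az_a$. Choose one of least size $k$.

If $(A_a)$ were not expanding, constant changes of bases would give
$$\mathcal L=\begin{pmatrix}\mathcal L_1&*\\0&\mathcal L_2\end{pmatrix}=\begin{pmatrix}I&0\\0&\mathcal L_2\end{pmatrix}\begin{pmatrix}I&*\\0&I\end{pmatrix}\begin{pmatrix}\mathcal L_1&0\\0&I\end{pmatrix},$$
with square diagonal blocks. By Theorem A.4, one block would be invertible over the free algebra. Then $p$ would be stably associated to the other, contrary to minimality. So $(A_a)$ is expanding.

A matrix invertible over the free algebra has constant determinant on $M_N(\mathbb C)^d$. Hence $\det p(X)$ is a nonzero constant multiple of $f(I,X)$, where $f$ is as in Lemma 4.1.

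**Step 2: one fixed size.** Fix $N\ge k^2$. Hermitian matrices are a real form of $M_N(\mathbb C)$, so Lemmas 4.1 and 4.2 apply to them.

Let $T\ge1$. For Hermitian $G_0$ with $\|TG_0-I\|\le1/2$, and for $|X|\le T$, put $G_a=G_0^{1/2}X_aG_0^{1/2}$. These tuples lie in a bounded set independent of $T$, and
$$f(G_0,\dots,G_d)=(\det G_0)^kf(I,X).$$
The Jacobian of the substitution and the volume of the allowed $G_0$ are both at least $T^{-C}/C$. Lemma 4.2 gives
$$\operatorname{vol}\{X:\ |X|\le T,\ |\det p(X)|\le\varepsilon\}\le CT^C\varepsilon .$$
For $|X|\le T$, we have $|\det p(X)|\le CT^Cs_{\min}(p(X))$. Summing over the shells $T-1\le|X|\le T$ against the Gaussian density, we obtain
$$\mathbb P\big(s_{\min}(p(X))\le\varepsilon\big)\le C_N\,\varepsilon.\tag{4.4}$$
The same argument with complex matrices and the principal square root gives $C_N\varepsilon^2$ for $p(G)$.

**Step 3: all sizes.** By (4.4), every $N\ge k^2$ is admissible for the model $R=p(X)^{-1}$, for which $s=l=1$. Let $\Lambda$ consist of all admissible sizes, and choose a family whose base size $N_0$ is at least $k^2$. For all large $N$, Theorem 3.3 and (4.4) give
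$$\mathbb P(\|R_N\|\ge1/\varepsilon)\le N^C\,\mathbb P\big(\|R_{N_0}\|\ge1/(2\sqrt N\varepsilon)\big)\le N^C\varepsilon .$$
The Ginibre case is the same. ∎

## 5. Some Remarks and Future Prospects

**Remark 5.1.** Both exponents in Theorem 4.3 are attained by $p=z_1^\ell$. Indeed, $s_{\min}(A^\ell)\le|\lambda|^\ell$ for every eigenvalue $\lambda$ of $A$, and the mean eigenvalue densities of the GUE and Ginibre ensembles are positive at $0$.

The GUE estimate also covers all polynomials in square complex Gaussian matrices and their adjoints, by passing to real and imaginary parts. △

**Remark 5.2.** The factor $N^C$ in Theorem 3.3 cannot be replaced by a constant. For $R=G_1^{-1}$ and $\beta=2$, the variable $1/\xi_N$ is exponential with mean $1/N$. The best factor is then $N/N_0$.

The minimum and the rational coefficients in Theorem 3.1 are also needed. For a Wishart matrix $S$, the threshold of $S^\ell$ is $(m-n+1)\beta/(2\ell)$. The threshold of a direct sum is the least of the thresholds of its summands. △

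**Remark 5.3.** Suppose $\Lambda$ is generated by finitely many vectors $\mathbf m_i$, and write $\mathbf n_0=\mathbf q+\sum_i k_i\mathbf m_i$. The sizes outside $\mathbf n_0+\Lambda$ are covered by the families $\mathbf q+j\mathbf m_i+\Lambda_i$, where $j<k_i$ and $\Lambda_i$ omits the $i$-th generator.

By induction, the whole family $\mathbf q+\Lambda$ is a finite union of sets on which the results of Section 3 hold. In particular, $g$ is piecewise affine on the whole family, and Theorem 3.4 holds there with a single constant. △

The argument gives no explicit value for the base size or for $C$. For a general model it produces $g$ from a resolution of singularities, and not as a closed formula. It would be useful to bound the base size and $C$ in terms of $k$, and to extend the comparison theorem to non-Gaussian entries.

## Appendix: Auxiliary Notions and Results

A *unit* on a cube is a function that is analytic and nonvanishing near the closed cube.

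**Theorem A.1 (Hironaka [21]).** *Let a nonzero ideal be given on a smooth variety over $\mathbb R$ or $\mathbb C$. There is a proper birational morphism from a smooth variety such that, in suitable local coordinates, the pulled back ideal is generated by a monomial and the Jacobian is a monomial times a unit.*

*Consequently, given finitely many nonzero rational functions on $\mathbb R^\nu$, there are finitely many injective, analytic, globally subanalytic maps $\pi:(0,1)^\nu\to\mathbb R^\nu$ whose images cover almost all of $\mathbb R^\nu$. For each $\pi$, the Jacobian and the pullback of every given function are Laurent monomials times units.*

To obtain the consequence, pass to the sphere $\mathbb R^\nu\cup\{\infty\}$. Resolve the product of $(1+|\omega|^2)^{-1}$ and all numerators and denominators. Then cover the compact preimage by finitely many coordinate boxes, and split these into orthants.

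**Theorem A.2.**

- **(i)** [4] *A bounded semialgebraic function of $\delta>0$ has a limit at $0$, which depends semialgebraically on parameters. A semialgebraic map defined almost everywhere on $\mathbb R^\nu$ is defined and analytic off a proper algebraic set.*
- **(ii)** [11] *Globally subanalytic sets are closed under first order definitions. A positive globally subanalytic function of $\eta>0$ is at least $\eta^C$ for small $\eta$.*
- **(iii)** [4, Section 2.6] *Let $f$ be continuous and semialgebraic on a closed semialgebraic set. Then, for some $C,\kappa>0$,*
$$\min\big(1,\operatorname{dist}(z,f^{-1}(0))\big)\le C(1+|z|)^C|f(z)|^{\kappa}.$$
- **(iv)** [27] *Let $\Sigma$ be a real algebraic set. For $\eta\le1\le T$, the $\eta$-neighborhood of $\Sigma$ has volume at most $CT^C\eta^{\operatorname{codim}\Sigma}$ in the ball of radius $T$, where $C$ depends on $\Sigma$.*

**Lemma A.3.** *Let $\vartheta$ be an analytic, globally subanalytic map from $(0,1)^\nu$ to the unit sphere of $\mathbb R^h$. There is $C$ such that for all small $\eta$, every closed coordinate cube $Q\subseteq[\eta,1-\eta]^\nu$ of side $\eta$, and every norm $\|\cdot\|$ on $\mathbb R^h$,*
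$$\int_Q\|\vartheta\|\,du\ge\eta^C\sup_{(0,1)^\nu}\|\vartheta\| .$$

*Proof.* Passing to a subspace, assume that the values of $\vartheta$ span $\mathbb R^h$. For a unit vector $\lambda$, the analytic function $\langle\lambda,\vartheta\rangle$ then vanishes on no nonempty open set.

Let $\phi(\eta)$ be the supremum of the numbers $t$ with the following property: for every such $Q$ and $\lambda$, there is a subcube of $Q$ of side $t$ on which $|\langle\lambda,\vartheta\rangle|\ge t$. Each pair $(Q,\lambda)$ admits some $t>0$ that also works for nearby pairs. So $\phi(\eta)>0$ by compactness.

By Theorem A.2(ii), $\phi(\eta)\ge\eta^C$ for small $\eta$. Hence
$$\int_Q|\langle\lambda,\vartheta\rangle|\,du\ge\eta^C|\lambda|\qquad\text{for all }\lambda\in\mathbb R^h .$$
Given a norm and a point $u_0$, choose $\lambda$ with $|\langle\lambda,\cdot\rangle|\le\|\cdot\|$ and with equality at $\vartheta(u_0)$. Then $|\lambda|\ge\|\vartheta(u_0)\|$, and the lemma follows. ∎

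Square matrices $A,B$ over $\mathbb C\langle z_1,\dots,z_d\rangle$ are *stably associated* if $A\oplus I=U(B\oplus I)V$, with $U,V$ invertible over this algebra and identity matrices of suitable sizes.

**Theorem A.4 (Cohn [6, Chapters 3 and 5]).** *Every polynomial is stably associated to a square matrix whose entries have degree at most one. A matrix stably associated to an irreducible polynomial is not a product of two noninvertible square matrices.*
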